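\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{\mathbb R}
\def\Sp{\mathbb S}
\def\F{{\cal F}}
\def\W{{\cal W}}
\def\a{\alpha}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\hf{\hfill$\Box$}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\parskip 0.2 cm

\begin{center}
{\bf\Large Open Sets of Discrete Time Control Problems with Different Abel and Ces\`aro Limits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\bf Abstract.} It is known that the Ces\`aro and Abel limits of optimal values can differ for specially constructed control systems with a compact state space. We show that this can happen robustly. On a ball in $\R^m$, $m\ge2$, we construct a smooth discrete time system with two control values for which both limits exist and differ on a set of initial states of positive Lebesgue measure. This property survives every smooth $C^1$-small perturbation of the dynamics together with every continuous uniformly small perturbation of the cost. If the $C^\infty$ topology is used for the dynamics, there are open sets of problems, containing polynomial ones, for which these initial states fill an arbitrarily large proportion of the ball. The associated linear programming duality gap persists as well.

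\section{Introduction}

Let $Y\subset\R^m$ be compact, let $U$ be a finite set, and let $f_u:Y\to Y$, $u\in U$, be continuous maps. We study the control system
\begin{equation}\label{sys}
y(t+1)=f_{u(t)}(y(t)),\quad u(t)\in U,\quad t=0,1,\dots,\qquad y(0)=y_0 .
\end{equation}
A continuous cost $g:Y\times U\to\R$ gives rise to the finite horizon and the discounted optimal values
\begin{align*}
V_T(y_0)&=\frac1T\min_{u(\cdot)}\sum_{t=0}^{T-1}g(y(t),u(t)),\\
h_\a(y_0)&=(1-\a)\min_{u(\cdot)}\sum_{t=0}^{\infty}\a^tg(y(t),u(t)),\qquad \a\in(0,1).
\end{align*}
We are interested in the {\em Ces\`aro limit} $\lim_{T\to\infty}V_T(y_0)$ and the {\em Abel limit} $\lim_{\a\uparrow1}h_\a(y_0)$.

If $U$ is a singleton, the theorem of Hardy and Littlewood \cite{HL} says that as soon as one of these limits exists, both exist and coincide. For controlled systems the same is true of limits that are uniform in $y_0$. This was proved by Lehrer and Sorin \cite{LS} in discrete time and by Oliu-Barton and Vigeral \cite{OV} in continuous time; see also \cite{Kh}. Pointwise limits may differ. The first example, on a discrete state space, is in \cite{LS}. In the planar continuous time example of \cite{QR,OV} the limits differ on a line segment, and they equal $1/2$ and $3/4$ at the origin.

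The work closest to ours is that of Shvartsman \cite{Sh}, who adapted the latter example to discrete time, with a compact state space and continuous functions $V_T$ and $h_\a$. Theorem 1 of \cite{Sh} gives a strict inequality between the limits at one initial state. In this setting Borkar, Gaitsgory and Shvartsman \cite{BGS} had placed both limits between the values of an infinite-dimensional linear program and of its dual, so the inequality implies a duality gap.

In the examples of \cite{QR,OV,Sh} the controller has a continuum of controls, with which it selects an arbitrarily small velocity that is afterwards conserved exactly. A small change of the dynamics destroys this conservation law. One might therefore expect that, for a typical smooth problem, the two limits cannot differ except on a null set of initial states.

We show that this is false, already for $U=\{0,1\}$ and $Y$ a ball of any dimension $m\ge2$. For $0<c<1$ put
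\begin{equation}\label{Phi}
\Phi(c)=\min_{0\le x\le1}(1-x^c+x)=1-(1-c)\,c^{\,c/(1-c)} .
\end{equation}
Then $c<\Phi(c)<1$ and $\Phi(1/2)=3/4$. Given $c<a<\Phi(c)$, we construct an {\em open set} of problems with smooth dynamics, for each of which both limits exist on a set of {\em positive measure} and are as close as we wish to $c$ and $a$ (Theorem 1). Openness refers to the $C^1$ topology for the dynamics and the uniform topology for the cost. With the $C^\infty$ topology in place of the $C^1$ topology, the set can be made to fill any proportion of $Y$ smaller than one (Theorem 2). Two control values is the least possible number. The range of $(c,a)$ is sharp up to its boundary, since $c\le a\le\Phi(c)$ is necessary for costs with values in $[0,1]$ (Proposition 9). We do not treat the case $m=1$.

The mechanism is as follows. In $n$ expensive steps the controller can reach exponentially many states. The best of them is exponentially close to a cheap repelling fixed point, and this buys a number of cheap steps proportional to $n$, after which the system is trapped. The main task is to show that the optimal trade-off has an exact limit for {\em every} nearby problem.

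Two ideas from other fields are used. That a square root bound for an averaging operator yields the optimal rate of approach to a shrinking target is known from the work of Ghosh, Gorodnik and Nevo \cite{GGN} and of Ghosh and Kelmer \cite{GK} on homogeneous spaces. That transversality of cones yields $L^2$ estimates for transfer operators is an idea of Tsujii \cite{T1,T2}. A related use of pseudodifferential operators for random compositions of maps is in \cite{DD}.

\section{Example}

From now on $m\ge2$, $U=\{0,1\}$, and $c\in(0,1)$ and $a\in(c,\Phi(c))$ are fixed. We write $B(x,r)$ for a closed ball, $|A|$ for the Lebesgue measure of a set $A$, and $e_1,\dots,e_m$ for the standard basis. Put $Y=B(0,10)$ and $Q=B(0,1)$. Let $\F$ be the set of pairs $f=(f_0,f_1)$ of $C^\infty$ maps $Y\to\inte Y$. A {\em problem} is a pair $(f,g)\in\F\times C(Y\times U)$.

We first construct the inverse branches of the dynamics on $Q$, and then the system itself. After that we find out which small sets can be reached, and compute the two limits.

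\subsection{A Family of Contractions}

Let $\Sp$ be the unit sphere of $\R^m$. Consider its disjoint subsets
$$
K_0=\{\eta\in\Sp:|\eta_1|\ge0.9\},\qquad K_1=\{\eta\in\Sp:|\eta_2|\ge0.9\},
$$
and put $K=K_0\cup K_1$. Let $I$ be the disjoint union of finite sets $I_0$ and $I_1$, and write $u(i)=u$ for $i\in I_u$. For smooth embeddings $\ph_i$, $i\in I$, of a neighborhood of $Q$ into $\R^m$ define
$$
J_i(z)=|\det D\ph_i(z)|,\qquad
\hat\ph_i(z,\eta)=\left(\ph_i(z),\frac{D\ph_i(z)^{-\top}\eta}{|D\ph_i(z)^{-\top}\eta|}\right).
$$
We call the family $(\ph_i)$ {\em transversal} if it has the following properties.

(T1) $\ph_i(Q)\subset\inte Q$ and $\|D\ph_i\|<1$ on $Q$. For each $u$, the sets $\ph_i(Q)$, $i\in I_u$, are pairwise disjoint.

(T2) $\sum_{i\in I}J_i>1$ on $Q$.

(T3) $\hat\ph_i(Q\times K)\subset Q\times K_{u(i)}$.

(T4) For every $(z,\eta)\in Q\times\Sp$, the sum of $J_i(z)$ over all $i$ with $\hat\ph_i(z,\eta)\notin Q\times K$ is at most $1/2$.

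{\bf Proposition 1.} {\em There is a family of affine maps $(\ph_i^\circ)$ such that every family of smooth embeddings sufficiently close to it in $C^1(Q)$ is transversal.}

{\bf Proof.} Choose unit vectors $b_1,\dots,b_{8m}$ within distance $0.1$ of $(e_1+e_2)/\sqrt2$, any $m$ of which are linearly independent. Then $|b_j\cdot\eta|>0.2$ for $\eta\in K$. By compactness, there is $\tau\in(0,0.02)$ such that, for each $\eta\in\Sp$, the inequality $|b_j\cdot\eta|<10\tau$ holds for at most $m-1$ indices $j$.

Let $\Lambda_u$ be the diagonal matrix with $\tau$ in position $u+1$ and ones in the other positions. By Vitali's covering theorem, for each $u$ there are finitely many disjoint ellipsoids $x_i+r_i\Lambda_uQ\subset\inte Q$, $i\in I_u$, with $r_i^m<1/(4m)$ and total volume greater than $\frac34|Q|$. The numbers $J_i^\circ=\tau r_i^m$, $i\in I$, are less than $1/(4m)$, and their sum $\lambda^\circ$ lies in $(3/2,2]$.

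Divide $I$ into groups, closing a group as soon as the sum of its $J_i^\circ$ reaches $1/(4m)$. There are at most $8m$ groups, and the sum in each is less than $1/(2m)$. For $i\in I_u$ in the $j$th group take an orthogonal matrix $O_i$ with $O_ib_j=e_{u+1}$, and set
$$
\ph_i^\circ(z)=x_i+r_i\Lambda_uO_iz .
$$
The Jacobian of this map is $J_i^\circ$. Properties (T1) and (T2) hold for this family and for all nearby ones.

We have $r_i(D\ph_i^\circ)^{-\top}\eta=\Lambda_u^{-1}O_i\eta$. The component of this vector along $e_{u+1}$ is $(b_j\cdot\eta)/\tau$, and the orthogonal component has length at most $1$. Hence the compact set $\{\eta\in\Sp:|b_j\cdot\eta|\ge10\tau\}$ is sent into the interior of $K_u$. The same is true, at every $z\in Q$, for nearby maps. This set contains $K$, which gives (T3). The indices counted in (T4) belong to at most $m-1$ groups, and $(m-1)/(2m)<1/2$. This gives (T4) for all sufficiently close families. \hf

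\subsection{The Controlled System and Its Perturbations}

Define $\sigma>1$ by
\begin{equation}\label{sigma}
m\log\sigma=\frac{c}{1-c}\log\lambda^\circ .
\end{equation}
Put $p^\circ=5e_1$, $q^\circ=-5e_1$ and
$$
R=B\Big(p^\circ,\frac1{2\sigma}\Big),\qquad Z=B(p^\circ,2),\qquad L=B(q^\circ,1).
$$
Fix disjoint closed balls $G,G'\subset\inte Q$ that miss all $\ph_i^\circ(Q)$, $i\in I_0$. The ball $R$ will contain the cheap repelling point, $Z\setminus R$ will be the trap, and $L$ will contain an equilibrium of intermediate cost. The balls $G$ and $G'$ will lead to $R$ and to $L$.

{\bf Proposition 2.} {\em There is $f^\circ\in\F$ such that every $f\in\F$ sufficiently $C^1$-close to $f^\circ$ has the following properties.

{\rm(a)} $f_u^{-1}(Q)=\bigcup_{i\in I_u}\ph_i(Q)$, where $(\ph_i)$ is a transversal family and $f_{u(i)}\circ\ph_i={\rm id}$.

{\rm(b)} $f_1^{-1}(R)=\emptyset$ and $f_0^{-1}(R)=\psi(R)\cup\chi(R)$, where $\psi:R\to Q$ and $\chi:R\to R$ are smooth embeddings, $f_0\circ\psi=f_0\circ\chi={\rm id}$, and $\|D\chi\|<1$ on $R$.

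{\rm(c)} $f_0(Z)\cup f_1(Z)\cup f_1(L)\subset Z$, $f_0(L\cup G')\subset L$, and $\|Df_0\|<1$ on $L$.

\noindent The maps $\ph_i,\psi,\chi$ depend continuously on $f$ in the $C^1$ topology. For $f=f^\circ$ we have $\ph_i=\ph_i^\circ$, $\chi(y)=p^\circ+(y-p^\circ)/\sigma$, and $f_0\equiv q^\circ$ on $L$.}

The proof is given in the Appendix. Until the end of Section 2.4 we fix one such $f$. The letter $C$ denotes constants that may depend on $f$ and may change from line to line.

Let $\kappa\in(0,1)$ be a common Lipschitz constant of the $\ph_i$ on $Q$, of $\chi$ on $R$, and of $f_0$ on $L$. Let $p\in R$ be the fixed point of $\chi$ and $q\in L$ the fixed point of $f_0|_L$. Put
$$
\beta=-\log|\det D\chi(p)|>0,\qquad G_k=\psi(\chi^{k-1}(R)),\quad k\ge1 .
$$
Thus $G_k$ consists of the points of $Q$ from which the next $k$ states can be kept in $R$.

For a word $w=i_1\dots i_n\in I^n$ put $\ph_w=\ph_{i_1}\circ\dots\circ\ph_{i_n}$, define $\hat\ph_w$ similarly, and let $J_w=|\det D\ph_w|$. The empty word corresponds to the identity. The controls $u(i_1),\dots,u(i_n)$, which we call the controls of $w$, steer $\ph_w(z)$ to $z$ inside $Q$.

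The logarithms of the Jacobians of $\ph_i$ and $\chi$ are Lipschitz, and these maps are contractions. Summing a geometric series, we see that the logarithms of the Jacobians of $\ph_w$ and $\chi^k$ are Lipschitz uniformly in $w$ and $k$. Hence there is $\Delta\ge1$ such that, for all $w$, $k$ and $z,z'\in Q$,
\begin{equation}\label{dist}
J_w(z)\le\Delta J_w(z'),\qquad \Delta^{-1}e^{-\beta k}\le|G_k|\le\Delta e^{-\beta k}.
\end{equation}

By Proposition 2, $Q$ can be entered only from $Q$, $R$ can be entered only from $Q\cup R$, and $Z$ cannot be left. This gives the following description.

(P) {\em A process that starts at $y_0\in Q$ and visits $R$ lies in $Q$ at times $0,\dots,n$ for some $n\ge0$, then in $R$ during one interval of time, and in $Z\setminus R$ after this interval. It never visits $L$. If it is in $R$ at times $n+1,\dots,n+k$, then $y_0\in\ph_w(G_k)$ for a word $w\in I^n$ whose controls are $u(0),\dots,u(n-1)$.}

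\subsection{Reaching Small Sets}

For a function $v$ on $Q$ let $P_wv=v\circ\ph_w^{-1}$ on $\ph_w(Q)$ and $P_wv=0$ elsewhere. For a nonempty set $\W\subset I^n$ put
$$
P_\W=\sum_{w\in\W}P_w,\qquad S(\W)=\max_{z\in Q}\sum_{w\in\W}J_w(z),
$$
and write $P=P_I$. Note that $P_wP_{w'}=P_{ww'}$, and that $P_\W1_A(y)$ is the number of words $w\in\W$ with $y\in\ph_w(A)$. With norms taken in $L^1(Q)$, a change of variables and \eqref{dist} give
\begin{equation}\label{L1}
\Delta^{-1}S(\W)\|v\|_1\le\|P_\W v\|_1\le S(\W)\|v\|_1\qquad(v\ge0).
\end{equation}
The upper bound holds for $v$ of any sign. We also use the weak norm
$$
\|v\|_*=\sup\Big\{\Big|\int_Qv\xi\,dz\Big|:\ \|\xi\|_\infty+\Lip\xi\le1\Big\}\le\|v\|_1 .
$$

To estimate $P_\W$ in $L^2(Q)$ we use the theorem of G\'erard \cite{Ge} and Tartar \cite{Ta} on microlocal defect measures. Let $(v^1_l)_l,\dots,(v^N_l)_l$ be sequences in $L^2(\R^m)$ that vanish outside $Q$ and converge weakly to zero. The theorem states that, after passing to a subsequence, there is a positive semidefinite Hermitian matrix $(\mu^{ij})$ of finite measures on $Q\times\Sp$ such that
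$$
\langle Av^i_l,v^j_l\rangle\to\int\sigma_A\,d\mu^{ij}\qquad(l\to\infty)
$$
for every properly supported classical pseudodifferential operator $A$ of order zero, $\sigma_A$ being its principal symbol. The measure $\mu^{ii}$ is called the {\em defect measure} of $(v^i_l)$. Its total mass is $\lim_l\|v_l^i\|_2^2$. We need two consequences.

(D1) The sum of the sequences has the defect measure $\sum_{i,j}\mu^{ij}$. Let $d$ and $d_i$ be the densities of this measure and of $\mu^{ii}$ with respect to a common dominating measure. Positive semidefiniteness gives $\sqrt d\le\sum_i\sqrt{d_i}$.

(D2) If $(v_l)$ has the defect measure $\mu$, then the defect measure of $(P_wv_l)$ is the image of $J_w\mu$ under $\hat\ph_w$. Indeed, $\langle AP_wv,P_wv\rangle=\langle J_wA'v,v\rangle$, where $A'$ is the operator $A$ transported by $\ph_w$, and $\sigma_{A'}=\sigma_A\circ\hat\ph_w$ by \cite[Theorem 18.1.17]{Ho}.

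{\bf Proposition 3.} {\em Let $n\ge1$, $\W\subset I^n$ and $S=S(\W)\ge1$. There are an integer $r\ge1$ and a constant $C_\W$ such that, for all $v\in L^2(Q)$ and $j\ge0$,
\begin{align}
\|P_\W^rv\|_2&\le(2S)^{r/2}\|v\|_2+C_\W\|v\|_*,\label{LY}\\
\|P_\W^jv\|_2&\le C_\W\big((2S)^{j/2}\|v\|_2+(2S)^j\|v\|_1\big).\label{sqrt}
\end{align}}

{\bf Proof.} We start with three observations on words of length $n$.

First, the sets $\hat\ph_w(Q\times K)$, $w\in I^n$, are pairwise disjoint subsets of $Q\times K$. For $n=1$ this follows from (T1) and (T3), since $\hat\ph_i(Q\times K)\subset\ph_i(Q)\times K_{u(i)}$. The general case follows by induction, because the $\hat\ph_i$ are injective.

Second, a point lies in at most $2^n$ of the sets $\ph_w(Q)$, $w\in I^n$. Indeed, by (T1), distinct words with the same controls give disjoint sets.

Third, for all $(z,\eta)\in Q\times\Sp$,
\begin{equation}\label{bad}
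\sum_{w\in I^n:\ \hat\ph_w(z,\eta)\notin Q\times K}J_w(z)\le2^{-n}.
\end{equation}
Indeed, if $w=iw'$ occurs in this sum, then $\hat\ph_{w'}(z,\eta)\notin Q\times K$ by (T3). Also $J_w(z)=J_i(\ph_{w'}(z))J_{w'}(z)$. So \eqref{bad} follows from (T4) by induction.

Now let $v_l\to0$ weakly in $L^2(Q)$. We pass to subsequences so that all the defect measures below exist. Let $\mu$ and $\nu$ be the defect measures of $(v_l)$ and $(P_\W v_l)$. Let $x,x'$ be the square roots of the masses of $\mu$ on $Q\times K$ and on its complement, and define $\bar x,\bar x'$ in the same way for $\nu$. We claim that
\begin{equation}\label{rec}
\bar x\le\sqrt S\,x+Nx',\qquad \bar x'\le x',
\end{equation}
where $N$ is the number of words in $\W$.

By (D2), the defect measure of $(P_wv_l)$ is $\nu_w+\nu_w'$, where $\nu_w$ and $\nu'_w$ are the images under $\hat\ph_w$ of the restrictions of $J_w\mu$ to $Q\times K$ and to its complement. Let $d,d_w,d_w'$ be the densities of $\nu,\nu_w,\nu'_w$ with respect to a dominating measure $\zeta$. By (D1),
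$$
\sqrt d\le\sum_{w\in\W}\sqrt{d_w}+\sum_{w\in\W}\sqrt{d'_w}.
$$
By the first observation the terms of the first sum are carried by disjoint sets, so its norm in $L^2(\zeta)$ is at most $\sqrt S\,x$. Each term of the second sum has norm at most $x'$, since $J_w\le1$. This proves the first inequality in \eqref{rec}. Outside $Q\times K$ all the $d_w$ vanish. There the second observation and the Cauchy--Schwarz inequality give $d\le2^n\sum_wd_w'$. Integrating over the complement of $Q\times K$ and using \eqref{bad}, we obtain the second inequality.

If $\|v_l\|_2=1$, then $r$ applications of \eqref{rec} yield
\begin{equation}\label{ess}
\limsup_{l\to\infty}\|P_\W^rv_l\|_2\le(2+rN)S^{r/2}.
\end{equation}
Choose $r$ with $2+rN<2^{r/2}$. If \eqref{LY} failed for every constant, there would be $v_l$ with $\|v_l\|_2=1$ and $\|P_\W^rv_l\|_2>(2S)^{r/2}+l\|v_l\|_*$. Since $P_\W$ is bounded on $L^2(Q)$, this forces $\|v_l\|_*\to0$. Then $v_l\to0$ weakly, which contradicts \eqref{ess}.

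Finally, iterating \eqref{LY} and using \eqref{L1}, we get
$$
\|P_\W^{jr}v\|_2\le(2S)^{jr/2}\|v\|_2+C_\W\sum_{t=0}^{j-1}(2S)^{(j-1-t)r/2}S^{tr}\|v\|_1 .
$$
Since $2S\ge2$, the sum is at most a constant times $(2S)^{jr}\|v\|_1$. This is \eqref{sqrt} for exponents divisible by $r$. The other exponents are covered by increasing $C_\W$. \hf

{\bf Proposition 4.} {\em There are a number $\lambda$ with $\min_Q\sum_iJ_i\le\lambda\le\max_Q\sum_iJ_i$, a number $\rho\in(0,1)$, a continuous function $\theta>0$ on $Q$, and a nonzero function $H\ge0$ in $L^2(Q)$ such that, for all $n\ge0$ and $v\in L^2(Q)$,
\begin{equation}\label{growth}
\lambda^n\le S(I^n)\le C\lambda^n,
\end{equation}
\begin{equation}\label{gap}
\Big\|\lambda^{-n}P^nv-H\int_Q\theta v\,dz\Big\|_2\le C\rho^n\|v\|_2 .
\end{equation}}

This is deduced from Proposition 3 in the Appendix. Note that $\lambda>1$ by (T2). The set
$$
E_f=\{y\in Q:H(y)>0\}
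$$
has positive measure. We will compute both limits at almost every point of it. In the next proposition it is essential that $s$ does not depend on $\W$ and $k$.

{\bf Proposition 5.} {\em {\rm(a)} The set $L$ can be reached from almost every point of $E_f$.

{\rm(b)} There is an integer $s\ge1$ with the following property. Let $n,k\ge1$, $\W\subset I^n$ and $S(\W)\ge e^{\beta k}$. Then for almost every $y_0\in E_f$ and all sufficiently large $j$ we have $y_0\in\ph_w(G_{jk})$, where $w$ consists of a word of length $js$ followed by $j$ words from $\W$.}

{\bf Proof.} Exponentially fast convergence in $L^2$ implies convergence almost everywhere. So \eqref{gap} with $v=1_{G'}$ shows that $G'$, and hence $L$, can be reached from almost every point of $E_f$.

For (b), choose $s$ with $2\Delta\rho^s\le1/2$. Put $S=S(\W)$ and $v_j=P_\W^j1_{G_{jk}}$. By \eqref{L1} we have $\|v_j\|_1\ge(S/\Delta)^j|G_{jk}|$, and by \eqref{dist} we have $S^j|G_{jk}|\ge1/\Delta$. Hence \eqref{sqrt} gives
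$$
\frac{\|v_j\|_2}{\|v_j\|_1}\le C_\W(2\Delta)^j\Big(\big(S^j|G_{jk}|\big)^{-1/2}+1\Big)\le C_\W(\sqrt\Delta+1)(2\Delta)^j .
$$
Since $\int\theta v_j\,dz\ge\|v_j\|_1\min\theta$, it follows from \eqref{gap} that
$$
\left\|\frac{\lambda^{-js}P^{js}v_j}{\int\theta v_j\,dz}-H\right\|_2\le C\,C_\W\,2^{-j}.
$$
Therefore, for almost every $y_0\in E_f$, the number $P^{js}P_\W^j1_{G_{jk}}(y_0)$ is positive for all large $j$. This is the assertion. \hf

\subsection{The Ces\`aro and Abel Limits}

Let $g^\circ:Y\to[0,1]$ be a smooth function such that
$$
g^\circ=1\ \hbox{ outside }R\cup L,\qquad g^\circ(p^\circ)=0,\qquad g^\circ(q^\circ)=a .
$$
We regard it as a cost that does not depend on $u$. Fix $c'\in(0,c)$ with $a<\Phi(c')$, and let $\delta>0$ be so small that
\begin{equation}\label{delta}
c'<c-\delta,\qquad c+3\delta<a,\qquad a+2\delta<\Phi(c').
\end{equation}
For a continuous cost $g$, with uniform norm $\|g\|$, put
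$$
g_p=g(p,0),\qquad a^*=g(q,0),\qquad c_f=\frac{\beta}{\beta+\log\lambda}.
$$
Throughout this subsection we assume that
\begin{equation}\label{close}
\|g-g^\circ\|\le\delta,\qquad|g_p|\le\delta,\qquad|a^*-a|\le\delta,\qquad|c_f-c|\le\delta .
\end{equation}

For $w\in I^n$ let $\ell(w)$ be the maximum, over $z\in Q$, of the total cost of the $n$ steps made from $\ph_w(z)$ with the controls of $w$. Let $\omega$ be a modulus of continuity of $g$ in $y$, and put
$$
\vartheta(T)=2\|g\|+\sum_{t=0}^T\omega(2\kappa^t).
$$
Then $\vartheta(T)=o(T)$, and the contraction properties give the following estimates.

(C1) If $w\in I^n$ and $n\le T$, the $n$ steps made from any point of $\ph_w(Q)$ with the controls of $w$ cost between $\ell(w)-\vartheta(T)$ and $\ell(w)$.

(C2) The cost of $k\le T$ consecutive steps in $R$ differs from $kg_p$ by at most $\vartheta(T)$. Indeed, all of them except possibly the last use $u=0$, and the state $t$ steps before the last is within $2\kappa^t$ of $p$.

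(C3) For each $\gamma>0$, the number of steps of a process that are made outside $R$ and cost less than $a^*-\gamma$ is bounded by a constant independent of the process. Indeed, a step outside $R\cup L$ costs at least $1-\delta>a^*$. The visits to $L$ form one interval of time, during which $u=0$ except possibly at the last step. The state $t$ steps after entering $L$ is within $2\kappa^t$ of $q$ as long as it remains in $L$.

For $w\in I^n$ put $\W(w)=\{w'\in I^n:\ell(w')\le\ell(w)\}$. The next proposition shows that the condition in Proposition 5(b) is also necessary, up to a polynomial factor.

{\bf Proposition 6.} {\em For almost every $y_0\in Q$ the implication
\begin{equation}\label{nec}
w\in I^n,\quad y_0\in\ph_w(G_k)\quad\Longrightarrow\quad S(\W(w))\ge e^{\beta k}(n+k)^{-3}
\end{equation}
holds for all but finitely many pairs $n\ge0$, $k\ge1$. For every such $y_0$ there is a constant $M$ such that, for all $n\ge0$ and $k\ge1$,
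\begin{equation}\label{stay}
w\in I^n,\quad y_0\in\ph_w(G_k)\quad\Longrightarrow\quad c_f(n+k)\le n+M(1+\log(n+k)).
\end{equation}}

{\bf Proof.} Fix $n$ and $k$, and consider the words $w\in I^n$ with $S(\W(w))<e^{\beta k}(n+k)^{-3}$. If there are any, let $\bar w$ be one of them with the largest value of $\ell$. All of them belong to $\W(\bar w)$. So the union of the corresponding sets $\ph_w(G_k)$ has measure at most
$$
S(\W(\bar w))\,|G_k|\le\Delta(n+k)^{-3}.
$$
These bounds are summable over $(n,k)$, and the first assertion follows from the Borel--Cantelli lemma.

By \eqref{nec} and \eqref{growth}, $\beta k\le n\log\lambda+3\log(n+k)+M_0$, where the constant $M_0$ also absorbs the exceptional pairs. Adding $\beta n$ and dividing by $\beta+\log\lambda$ gives \eqref{stay}. \hf

With $s$ as in Proposition 5, define
\begin{equation}\label{cstar}
c^*=\inf\left\{\frac{s\|g\|+\max_{w\in\W}\ell(w)+kg_p}{s+n+k}:\ n,k\ge1,\ \W\subset I^n,\ S(\W)\ge e^{\beta k}\right\}.
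\end{equation}

{\bf Proposition 7.} {\em For almost every $y_0\in E_f$ we have $\lim_{T\to\infty}V_T(y_0)=c^*$. Moreover, $|c^*-c|\le2\delta$ and $c^*<a^*$.}

{\bf Proof.} By \eqref{growth}, the choice $\W=I^n$, $k=\lfloor n\beta^{-1}\log\lambda\rfloor$ is allowed in \eqref{cstar} for large $n$. Since $\ell(w)\le n(1+\delta)$ and $g_p\le\delta$, letting $n\to\infty$ gives
\begin{equation}\label{cup}
c^*\le c_f+\delta\le c+2\delta<a^* .
\end{equation}

{\em Upper bound.} Take $n,k,\W$ as in \eqref{cstar} and put $T_j=j(s+n+k)+1$. For almost every $y_0\in E_f$ and all large $j$, Proposition 5(b) provides a process that reaches $G_{jk}$ at time $j(s+n)$ and then spends $jk$ steps in $R$. By (C1) and (C2), its first $T_j$ steps cost at most
$$
j\Big(s\|g\|+\max_{w\in\W}\ell(w)+kg_p\Big)+\|g\|+\vartheta(T_j).
$$
The differences $T_{j+1}-T_j$ are bounded, so $\limsup_TV_T(y_0)$ does not exceed the fraction in \eqref{cstar}. There are only countably many triples $(n,k,\W)$. Hence $\limsup_TV_T(y_0)\le c^*$ almost everywhere on $E_f$.

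{\em Lower bound.} Fix $y_0$ as in Proposition 6. Consider a process of $T$ steps from $y_0$, and let $k$ be the number of its steps in $R$. All the terms $o(T)$ below are uniform over such processes. Put
$$
k'=k-\lceil3\beta^{-1}\log T\rceil .
$$
If $k'\le0$, the total cost is at least $a^*T-o(T)\ge c^*T-o(T)$, by (C3) and \eqref{cup}.

Let $k'\ge1$, and take $n$ and $w$ from (P), so that $n+1+k\le T$. Since $k>3\beta^{-1}\log T$, the pair $(n,k)$ is not exceptional in Proposition 6 once $T$ is large. Thus
$$
S(\W(w))\ge e^{\beta k}T^{-3}\ge e^{\beta k'}>1 .
$$
In particular $n\ge1$, and the triple $(n,k',\W(w))$ is allowed in \eqref{cstar}. Therefore
$$
\ell(w)+k'g_p\ge c^*(s+n+k')-s\|g\| .
$$
By (C1) and (C2), the first $n+1+k$ steps cost at least $c^*(n+1+k)-o(T)$. The remaining steps are made in $Z\setminus R$, and each costs at least $1-\delta>c^*$. So in both cases the total cost is at least $c^*T-o(T)$, and $\liminf_TV_T(y_0)\ge c^*$.

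It remains to estimate $c^*$ from below. If $k\ge1$, then \eqref{stay} gives $k\le(1-c_f)T+o(T)$. By (P) and (C2) the total cost is then at least
$$
(T-k)(1-\delta)-k\delta-\vartheta(T)\ge(c_f-\delta)T-o(T).
$$
If $k=0$, the last bound holds by (C3). Since $V_T(y_0)\to c^*$ almost everywhere on $E_f$, we obtain $c^*\ge c_f-\delta\ge c-2\delta$. \hf

{\bf Proposition 8.} {\em For almost every $y_0\in E_f$ we have $\lim_{\a\uparrow1}h_\a(y_0)=a^*$.}

{\bf Proof.} Let $y_0$ satisfy the conclusions of Propositions 5(a) and 6. A process that reaches $L$ and then uses $u=0$ converges to $q$. Hence $\limsup_{\a\uparrow1}h_\a(y_0)\le a^*$.

By (C3), the normalized discounted cost of a process that avoids $R$ is at least $a^*-o(1)$ as $\a\uparrow1$, uniformly over such processes.

Now consider a process that visits $R$. By (P) and \eqref{stay}, it is in $R$ exactly at times $n+1,\dots,n+k$ for some finite $k$. Since $c'<c_f$, \eqref{stay} also gives
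$$
n+1+k\le\frac{n+1}{c'}+M',
$$
where $M'\ge0$ does not depend on the process. Steps in $R$ cost at least $-\delta$, and all other steps of this process cost at least $1-\delta$. With $x=\a^{(n+1)/c'}$, its normalized discounted cost is therefore at least
$$
1-\delta-\a^{n+1}+\a^{n+1+k}\ge1-\delta-x^{c'}+x\a^{M'}\ge\Phi(c')-\delta-(1-\a^{M'}).
$$
By \eqref{delta} and \eqref{close}, $\Phi(c')-\delta>a^*$. Hence $\liminf_{\a\uparrow1}h_\a(y_0)\ge a^*$. \hf

\subsection{Open Sets of Problems with Different Limits}

We can now state the main result.

{\bf Theorem 1.} {\em Let $m\ge2$, $Y=B(0,10)\subset\R^m$, $U=\{0,1\}$, $0<c<1$ and $c<a<\Phi(c)$. There are $f^\circ\in\F$ and a smooth cost $g^\circ:Y\to[0,1]$ with the following property. For every $\ve>0$ there are a $C^1$-neighborhood ${\cal N}$ of $f^\circ$ in $\F$ and a neighborhood ${\cal G}$ of $g^\circ$ in $C(Y\times U)$ such that each problem $(f,g)\in{\cal N}\times{\cal G}$ admits a set $E\subset Y$ of positive Lebesgue measure and numbers $c^*,a^*$ with $|c^*-c|<\ve$, $|a^*-a|<\ve$ and
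\begin{equation}\label{main}
\lim_{T\to\infty}V_T(y_0)=c^*<a^*=\lim_{\a\uparrow1}h_\a(y_0)\qquad\hbox{for all }y_0\in E .
\end{equation}
For the problem $(f^\circ,g^\circ)$ itself, $c^*=c$ and $a^*=a$.}

{\bf Proof.} Take $\delta<\ve/2$ satisfying \eqref{delta}. Let $f\to f^\circ$ in $C^1$. By Proposition 2 we have $p\to p^\circ$, $q\to q^\circ$ and $\beta\to m\log\sigma$. The bounds for $\lambda$ in Proposition 4 give $\lambda\to\lambda^\circ$. Hence $c_f\to c$ by \eqref{sigma}. It follows that \eqref{close} holds on a neighborhood of $(f^\circ,g^\circ)$. Propositions 7 and 8 give \eqref{main}, with $E$ obtained from $E_f$ by removing a null set. For $(f^\circ,g^\circ)$, condition \eqref{close} holds with arbitrarily small $\delta$, which gives the last assertion. \hf

{\bf Theorem 2.} {\em Let $m,Y,U,c,a$ be as in Theorem 1, and let $\ve\in(0,1)$. There is a nonempty set of problems, open for the $C^\infty$ topology on $\F$ and the uniform topology on costs, each of which satisfies \eqref{main} with $|c^*-c|<\ve$, $|a^*-a|<\ve$ and
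$$
|E|>(1-\ve)|Y| .
$$
This set contains problems in which $f_0$, $f_1$ and $g$ are polynomial in $y$.}

{\bf Proof.} Take open neighborhoods ${\cal N}$ and ${\cal G}$ as in the proof of Theorem 1, and give ${\cal N}$ the $C^\infty$ topology. It is then an open subset of a Fr\'echet space, and so a Baire space.

The function $P^n1=\sum_{w\in I^n}1_{\ph_w(Q)}\in L^2(Q)$ depends continuously on $f$, because the embeddings $\ph_w$ do and the boundaries of their images are null sets. By \eqref{gap}, for every $f\in{\cal N}$,
$$
P^n1/\|P^n1\|_1\to H_f:=H/\|H\|_1\quad\hbox{in }L^2(Q).
$$
By Baire's theorem on pointwise limits of continuous maps, the map $f\mapsto H_f$ has a point of continuity $\bar f\in{\cal N}$.

By Lebesgue's density theorem there is a closed ball $B_0\subset\inte Q$ such that
\begin{equation}\label{dens}
|E_f\cap B_0|>(1-\ve/2)|B_0|
\end{equation}
for $f=\bar f$. As $f\to\bar f$, we have $H_f\to H_{\bar f}$ in measure, and so $|E_{\bar f}\setminus E_f|\to0$. Thus \eqref{dens} holds on an open neighborhood ${\cal N}'\subset{\cal N}$ of $\bar f$.

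Choose a diffeomorphism $\Theta$ of $Y$ that maps $B_0$ affinely onto a ball in $\inte Y$ of volume greater than $(1-\ve/2)|Y|$. The change of variables
$$
f_u\mapsto\Theta\circ f_u\circ\Theta^{-1},\qquad g(\cdot,u)\mapsto g(\Theta^{-1}(\cdot),u)
$$
is a homeomorphism of the space of problems. It preserves \eqref{main}, with $E$ replaced by $\Theta(E)$. On ${\cal N}'\times{\cal G}$ we have $|\Theta(E)|>(1-\ve/2)^2|Y|>(1-\ve)|Y|$. So the image of ${\cal N}'\times{\cal G}$ is the required open set. The last assertion holds because polynomials are dense in $C^\infty(Y)$ and in $C(Y)$. \hf

The following elementary bounds show that, apart from the boundary cases $a=c$ and $a=\Phi(c)$, Theorem 1 covers every pair of limits with $0<c<1$ that a cost with values in $[0,1]$ can produce. The lower bound is the standard convexity argument used in \cite{LS,OV}.

{\bf Proposition 9.} {\em For any system \eqref{sys} and any cost with $0\le g\le1$, if $V_T(y_0)\to c\in(0,1)$, then
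$$
c\le\liminf_{\a\uparrow1}h_\a(y_0)\le\limsup_{\a\uparrow1}h_\a(y_0)\le\Phi(c).
$$}

{\bf Proof.} Summation by parts gives $h_\a(y_0)\ge(1-\a)^2\sum_{T\ge1}T\a^{T-1}V_T(y_0)$, and the right side tends to $c$.

For the upper bound, use a control that is optimal for the horizon $T$ and extend it arbitrarily. Its first $T$ costs lie in $[0,1]$ and add up to $TV_T(y_0)$. Their discounted sum can only increase if this total is moved to the earliest steps. Hence
$$
h_\a(y_0)\le1-\a^{\lceil TV_T(y_0)\rceil}+\a^T .
$$
Given $x\in(0,1)$, choose $T=T(\a)$ so that $\a^T\to x$ as $\a\uparrow1$. The right side then tends to $1-x^c+x$, and it remains to use \eqref{Phi}. \hf

Finally, we turn to the duality gap. In all our problems $V_T$ is continuous, being a minimum of finitely many continuous functions, and $h_\a$ is continuous, being a uniform limit of such minima. Let $k^*(y_0)$ and $d^*(y_0)$ be the values of the linear program of \cite{BGS} and of its dual, with $k^*(y_0)=+\infty$ if the former is infeasible. For compact $Y$ and continuous value functions, Proposition 2.3 and Theorem 3.1 of \cite{BGS} give
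$$
d^*(y_0)\le\liminf_{T\to\infty}V_T(y_0),\qquad\limsup_{\a\uparrow1}h_\a(y_0)\le k^*(y_0).
$$
So every problem in the open sets of Theorems 1 and 2 satisfies
$$
k^*(y_0)-d^*(y_0)\ge a^*-c^*>0\qquad\hbox{for all }y_0\in E .
$$

\section{Appendix}

{\bf Proof of Proposition 2.} Choose $r\in(1,2)$ so close to $1$ that, for each $u$, the ellipsoids $\ph_i^\circ(rQ)$, $i\in I_u$, are disjoint and lie in $\inte Q$, and so that for $u=0$ they miss $G\cup G'$. We first construct continuous maps $F_0,F_1$. Prescribe

\noindent -- $F_u=(\ph_i^\circ)^{-1}$ on $\ph_i^\circ(rQ)$, $i\in I_u$;

\noindent -- $F_0$ on $G$ to be an affine bijection of $G$ onto $Z$;

\noindent -- $F_0=q^\circ$ on $G'$ and on $B(q^\circ,2)$;

\noindent -- $F_0(y)=p^\circ+\sigma(y-p^\circ)/\max\{1,\sigma|y-p^\circ|\}$ on $Z$;

\noindent -- $F_1=p^\circ+e_1$ on $Z$ and on $B(q^\circ,2)$.

For each $u$, the map $F_u$ is now defined on finitely many disjoint closed ellipsoids $X_1,\dots,X_N\subset\inte Y$. It sends their boundaries into the path connected open set $\Omega=\inte Y\setminus(Q\cup R)$.

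The set $Y\setminus\bigcup_j\inte X_j$ retracts onto the union of the spheres $\partial X_j$ and of $N-1$ disjoint arcs joining them in a chain. Indeed, a homeomorphism of $Y$ takes the $X_j$ to round balls with collinear centers, and for these one can use segments. Extend $F_u$ to the arcs by paths in $\Omega$, and then to all of $Y$ by composing with the retraction. The resulting continuous map sends $Y\setminus\bigcup_j\inte X_j$ into $\Omega$.

The preimages of $Q$ and $R$ under $F_u$ are as in (a) and (b), with the branches $\ph^\circ_i$, $\psi^\circ=(F_0|_G)^{-1}$ and $\chi^\circ(y)=p^\circ+(y-p^\circ)/\sigma$. The inclusions in (c) hold with the interiors of $Z$ and $L$ on the right.

Fix $r'\in(1,r)$. By the {\em cores} of $F_u$ we mean the sets $\ph_i^\circ(r'Q)$, $i\in I_u$, together with $\psi^\circ(B(p^\circ,1))$ and $R$ if $u=0$. Near each core $F_u$ is an invertible affine map. Outside the interiors of the cores, its values stay at a positive distance from $Q\cup R$. Let $f_u^\circ$ be a smooth map that agrees with $F_u$ near the cores and near $L$, and is uniformly so close to $F_u$ that this separation, the strict inclusions in (c), and the inclusion $f_u^\circ(Y)\subset\inte Y$ are preserved.

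Now let $f\in\F$ be $C^1$-close to $f^\circ$. Then (c) holds, and $f_u^{-1}(Q\cup R)$ lies in the interiors of the cores. On each core, $f_u$ is a $C^1$-small perturbation of an invertible affine map on a convex set. It is therefore a diffeomorphism onto its image. This image still contains a fixed neighborhood of the corresponding ball, $Q$ or $R$, and misses the other one. The inverses of these diffeomorphisms are the required maps $\ph_i,\psi,\chi$. They are smooth and depend continuously on $f$ in $C^1$. In particular, $\psi(R)\subset Q$, $\chi(R)\subset R$ and $\|D\chi\|<1$, and the family $(\ph_i)$ is transversal by Proposition 1. \hf

\bigskip

{\bf Proof of Proposition 4.} The first two steps are a version of Ruelle's Perron--Frobenius theorem, and the third is the usual Lasota--Yorke argument (see \cite{Ba}). We give the details, since the estimates are needed on all of $Q$.

{\em The eigenfunction.} The adjoint of $P$ is ${\cal L}\xi=\sum_iJ_i\cdot(\xi\circ\ph_i)$. Choose $b>0$ so that all the $\log J_i$ are $(1-\kappa)b$-Lipschitz. Then all the $\log J_w$ are $b$-Lipschitz, and ${\cal L}$ preserves the convex cone of positive functions with $b$-Lipschitz logarithm. The elements of this cone with integral $1$ form a compact convex subset of $C(Q)$. Schauder's theorem, applied to $\xi\mapsto{\cal L}\xi/\int{\cal L}\xi\,dz$, gives $\theta$ in the cone and $\lambda>0$ with ${\cal L}\theta=\lambda\theta$.

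Evaluating this identity at points of minimum and maximum of $\theta$ gives the bounds for $\lambda$. Since $S(I^n)=\max_Q{\cal L}^n1$ and $\theta/\max\theta\le1\le\theta/\min\theta$, we also obtain \eqref{growth}.

{\em Decay in the weak norm.} Put $\Pi\xi={\cal L}(\theta\xi)/(\lambda\theta)$. Then
$$
\Pi^n\xi(z)=\sum_{w\in I^n}\pi_w(z)\,\xi(\ph_w(z)),\qquad\pi_w=\frac{J_w\cdot(\theta\circ\ph_w)}{\lambda^n\theta},\qquad\sum_{w\in I^n}\pi_w=1 .
$$
The functions $\log\pi_w$ are $3b$-Lipschitz. Hence $\sum_w|\pi_w(z)-\pi_w(z')|\le6b|z-z'|$ and $\pi_w(z')\ge e^{-6b}\pi_w(z)$ for $z,z'\in Q$. Writing $\osc\xi=\max\xi-\min\xi$, we get
\begin{align*}
\Lip\Pi^n\xi&\le\kappa^n\Lip\xi+6b\,\osc\xi,\\
\osc\Pi^n\xi&\le2\kappa^n\Lip\xi+(1-e^{-6b})\osc\xi .
\end{align*}
For a large fixed $n$ the matrix of these inequalities has spectral radius less than $1$. Also, $\Pi$ does not increase the oscillation. So there is $\rho_0\in(0,1)$ with $\osc\Pi^n\xi\le C\rho_0^n\Lip\xi$ for all $n$.

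Let $\tilde P=P/\lambda$ and $X=\{v\in L^2(Q):\int\theta v\,dz=0\}$. The operator $\tilde P$ preserves the integral $\int\theta v\,dz$, and hence maps $X$ into itself. From the identity $\int\xi\,\tilde P^nv\,dz=\int v\,\theta\,\Pi^n(\xi/\theta)\,dz$ we obtain
\begin{equation}\label{weak}
\|\tilde P^nv\|_*\le C\rho_0^n\|v\|_2,\qquad v\in X .
\end{equation}

{\em Decay in $L^2$.} Since $\lambda>1$, by \eqref{growth} we can fix $n$ with $2S(I^n)\le\lambda^{2n}/4$. Apply \eqref{LY} with $\W=I^n$ and put $N=nr$. This gives $\|\tilde P^Nv\|_2\le\frac12\|v\|_2+C\|v\|_*$. Together with \eqref{weak} it yields
$$
\|\tilde P^{(j+1)N}v\|_2\le\tfrac12\|\tilde P^{jN}v\|_2+C\rho_0^{jN}\|v\|_2,\qquad v\in X .
$$
Consequently there is $\rho\in(0,1)$ such that $\|\tilde P^jv\|_2\le C\rho^j\|v\|_2$ for all $j\ge0$ and $v\in X$.

Let $v_0$ be the constant function with $\int\theta v_0\,dz=1$. Since $\tilde Pv_0-v_0\in X$, the sequence $\tilde P^jv_0$ converges in $L^2(Q)$, at the rate $\rho^j$, to a function $H\ge0$ with $\int\theta H\,dz=1$. For any $v\in L^2(Q)$ the function $v-v_0\int\theta v\,dz$ belongs to $X$, and \eqref{gap} follows. \hf

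\end{document}
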